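\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}

\title{Existence of Exact DC Penalty Functions for\\ Two-Stage Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when the pointwise constraints of a two-stage stochastic program, posed in $\R^d\times L^p$, can be replaced by
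a penalty term that is a difference of convex functions and is exact for all coercive objectives that are Lipschitz on
bounded sets. For smooth regular constraints on an atomless probability space, such a term always exists if $p=1$. If
$1<p\le2$, it exists precisely when the second stage feasible sets are convex. If $p>2$, convexity is not enough. For
linear second stage constraints, the normalised recourse matrix must be independent of the first stage decision. For
affine images of a smooth convex body we obtain a necessary and sufficient curvature condition, which for the $\ell^q$
ball, $q\ge2$, reads $(p-2)(q-2)<1$. For problems with $N$ scenarios we find the corresponding sharp growth rates
$N^{1-1/p}$ and $N^{1/2-1/p}$.
\end{abstract}

\section{Introduction}

Differences of convex (DC) functions are among the main tools for nonconvex two-stage stochastic programming. The DC
property and related properties of recourse functions were studied in \cite{NPR,LiCui,Atenas}, and a DC method for
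two-stage conic programs was proposed in \cite{ZhangWang}. A problem with finitely many regular DC constraints can be
reduced to an unconstrained DC problem by exact penalisation \cite{LeThi,DolgGlobal}.

Dolgopolik \cite{Dolg} studied such a reduction for two-stage problems with a general distribution, written as
variational problems in $\R^d\times L^p$ with the constraint $y(\omega)\in G(x,\omega)$ almost surely
(cf.~\cite{SDR}). He considered two penalty terms, neither of which depends on the objective. The first is the $L^p$
norm of $\dist(y(\cdot),G(x,\cdot))$. It is exact under mild assumptions, but has no evident DC structure. The second
is the expected constraint violation, which is DC when the constraints are. Its exactness is asserted in
\cite[Thm.~3]{Dolg} for $1\le p<\infty$, but this fails for $p>1$ (Example~\ref{ex:L1} below). We are thus led to the
following question. \emph{For which constraints is there a penalty term, of any form whatever, that has both
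properties?}

We first treat the range $p\le2$. For $p>1$ we show that no such term exists unless the sets $G(x,\omega)$ are convex.
For smooth regular constraints and $1<p\le2$ this condition is also sufficient, with no convexity in $x$ required.

We then turn to $p>2$, where the answer depends on how the flat parts of the boundary of $G(x,\omega)$ move with $x$.
We give necessary and sufficient conditions for two classes of problems: those with linear second stage constraints,
and those whose second stage sets are affine images of a smooth convex body. In the second class, every number greater
than $2$ occurs as a critical value of $p$.

The closest earlier results come from two directions. In finite dimensions, zero sets of nondegenerate DC functions and
sets with DC distance functions were studied in \cite{PRZ,PZ}. There, sets given by smooth regular constraints present
no difficulty. In infinite dimensions, every $C^{1,1}$ function on $L^p$ is DC if and only if $1<p\le2$; see
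\cite[Thm.~3.3]{KKV}, which builds on \cite{DVZ,Zeleny}. Our change of behaviour at $p=2$ has the same origin, and we
borrow from \cite{KKV} the idea of averaging second differences of a convex function over random signs. Those results,
however, exhibit particular functions that are not DC. Here we have to exclude all functions that provide an error
bound for a given set, and to find the sets for which this happens. The connection between exactness of integral
penalties and integrability of multipliers, which lies behind Example~\ref{ex:L1}, is known in optimal control
\cite{DolgControl}.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:general} reduces the question to an inequality for convex
functions. Sections~\ref{sec:small} and~\ref{sec:large} contain the main theorems, and Section~\ref{sec:finite} gives
their quantitative versions for finitely many scenarios.

\section{Preliminaries}\label{sec:prelim}

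Let $(\Omega,\mathfrak A,P)$ be a complete probability space. Except in Section~\ref{sec:finite}, it is assumed to be
atomless. Let $1\le p<\infty$ and $1/p+1/p'=1$, and let $A\subset\R^d$ be a compact convex set with nonempty interior.
We equip $X_A=A\times L^p(\Omega;\R^m)$ with the metric given by the norm $|x|+\|y\|_p$. The closed ball in $\R^m$ of
radius $R$ about the origin is denoted by $B$, and $t_+=\max\{t,0\}$. The letter $C$ stands for constants that may
change from line to line and never depend on $\omega$.

The following assumption is in force throughout.

\begin{assumption}\label{as:1}
The sets $G(x,\omega)$, $x\in A$, are nonempty closed subsets of $B$. They are measurable in $\omega$, and Lipschitz in
$x$ in the Hausdorff metric, uniformly in $\omega$.
\end{assumption}

Put
\[
 \delta(x,y,\omega)=\dist(y,G(x,\omega)),\qquad \varphi_p(x,y)=\|\delta(x,y(\cdot),\cdot)\|_p .
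\]
The function $\varphi_p$ is Lipschitz on $X_A$, and $M=\{\varphi_p=0\}$ is the feasible set of the two-stage problem
\[
 \min\ \I(x,y)=\E[f(x,y(\cdot),\cdot)]\quad\text{subject to}\quad x\in A,\ \ y(\omega)\in G(x,\omega)\ \text{a.s.}
\]
We call $\I$ \emph{admissible} if $f$ is a Carath\'eodory function and $\I$ is Lipschitz on bounded subsets of $X_A$,
has bounded sublevel sets, and attains its minimum $\I_*$ on $M$.

\begin{definition}
A \emph{penalty term} is a function $\varphi\colon X_A\to[0,+\infty]$ whose zero set is $M$. It is \emph{exact for} $\I$
if, for all large $c$, the global minimisers of $\I+c\varphi$ on $X_A$ are those of $\I$ on $M$. It is
\emph{universally exact} if it is exact for every admissible $\I$. It is \emph{DC} if $\varphi+H$ is convex for some
continuous convex $H\colon X_A\to\R$. We say that $G$ \emph{admits an exact DC penalty} if some penalty term is both
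universally exact and DC.
\end{definition}

The penalty parameter may depend on $\I$. Neither $\varphi$ nor $H$ is required to be an integral functional.

For sets given by inequalities we use a uniform Mangasarian--Fromovitz condition, similar to that of
\cite[Thm.~3]{Dolg}.

\begin{assumption}\label{as:2}
One has $G(x,\omega)=\{y\mid g(x,y,\omega)\le0\}$, where $g=\max_{i\in I}g_i$ and $I$ is finite. The $g_i$ are
measurable in $\omega$ and $C^2$ in $(x,y)$. Their first and second derivatives are bounded on bounded sets, uniformly
in $\omega$. There is $a>0$ such that
\[
 \dist\big(0,\co\{\nabla_yg_i(x,y,\omega)\mid g_i(x,y,\omega)=g(x,y,\omega)\}\big)\ge a
\]
whenever $x\in A$ and $|g(x,y,\omega)|<a$.
\end{assumption}

Under this assumption, let $-a\le r\le0$ and $g(x,y,\omega)<a$. Ekeland's principle, applied to
$(g(x,\cdot,\omega)-r)_+$, shows that the set $\{g(x,\cdot,\omega)\le r\}$ has a point within distance
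$(g(x,y,\omega)-r)_+/a$ of $y$. Since also $\delta\le2R$ for $y\in B$, we get
\begin{equation}\label{eq:EB}
 \delta\le Cg_+\ \text{ on }A\times B\times\Omega,\qquad \min_{y}g(x,y,\omega)\le-a\ \text{ on }A\times\Omega .
\end{equation}

We write $D^2h(u)[s]$ for the second derivative of $h$ at $u$, evaluated at $(s,s)$. A function on a convex subset of
$\R^n$ is \emph{semiconvex} if it becomes convex after a multiple of $|\cdot|^2$ is added. We use Alexandrov's theorem
in the following form \cite[Ch.~6]{EG}. A semiconvex function $h$ on an open convex set has a second order Taylor
expansion at almost every point. The resulting Hessian $D^2h$ is the density of the absolutely continuous part of the
distributional Hessian, and the singular part is positive semidefinite. In particular, $D^2h$ is locally integrable, it
is the a.e.\ limit of the Hessians of mollifications of $h$, and $h$ is convex if $D^2h\ge0$ a.e.

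\section{Universally Exact Penalty Terms}\label{sec:general}

We begin by showing that the expected violation $\E[g_+]$ does not answer our question when $p>1$.

\begin{example}\label{ex:L1}
Let $p>1$, $d=m=1$, $A=[0,1]$, and let $\Omega=(0,1)$ with the Lebesgue measure. Put
\[
 g_1=y,\qquad g_2=-1-y,\qquad f=|y|^p/p-\xi(\omega)y,\qquad \xi(\omega)=-\ln\omega .
\]
The objective is admissible, the optimal $y$ is $0$, and the hypotheses of \cite[Thms.~3 and~4]{Dolg} hold. Pointwise
minimisation shows that $\I+c\,\E[g_+]$ is minimised by $y=(\xi-c)_+^{1/(p-1)}$, which is infeasible for every $c$.
Moreover, the only possible multiplier of $g_1$ is $\xi\notin L^\infty$. So both theorems fail as stated for $p>1$. The
reason is that the descent direction in the proof of \cite[Thm.~3]{Dolg}, a unit vector field on a set $E$, has norm
$P(E)^{1/p}$ rather than $P(E)$. The case $p=1$ is not affected.
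\end{example}

Given a finite convex combination $\bar z=\sum_j\alpha_jz_j$ and a function $h$, we denote the gap in Jensen's
inequality by
\[
 J[h]=\sum_j\alpha_jh(z_j)-h(\bar z).
\]
Our question turns out to be governed by the inequality
\begin{equation}\label{eq:J}
 \varphi_p(\bar z)\le J[H]\quad\text{for all finite convex combinations of points of }M.
\end{equation}

\begin{lemma}\label{lem:J}
\textup{(i)} If $\varphi$ is universally exact, then $\varphi_p\le C\varphi$ on $\co M$. If $\varphi$ is also DC, then
\eqref{eq:J} holds for a continuous convex $H$.

\textup{(ii)} If \eqref{eq:J} holds for a Lipschitz convex $H$, then there is a Lipschitz convex $H_1$ such that
$\varphi=H_1-H$ is a universally exact penalty term and $\varphi\ge\varphi_p$.
\end{lemma}

\begin{proof}
(i) For $w\in L^{p'}(\Omega)$ consider the integrand
\begin{equation}\label{eq:fw}
 f_w(x,y,\omega)=-|w(\omega)|\min\{\delta(x,y,\omega),2R\}+(|y|-R)_+^p .
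\end{equation}
Its expectation is admissible and vanishes on $M$. On $\co M$ one has $|y|\le R$ a.s., so exactness gives $c_w$ such
that $\E[|w|\delta]\le c_w\varphi$ on $\co M$. Thus the functions $\delta(x,y(\cdot),\cdot)/\varphi(x,y)$, where
$(x,y)\in\co M\setminus M$, form a weakly bounded subset of $L^p$. By the uniform boundedness principle this set is
bounded, which is the first claim. If $\varphi+H_0$ is convex, then $\varphi(\bar z)\le J[H_0]$, because $\varphi=0$ on
$M$. Hence \eqref{eq:J} holds with $H=CH_0$.

(ii) Let $L$ be a Lipschitz constant of $H+\varphi_p$. Define
\[
 H_1(z)=\inf\Big\{\sum_j\alpha_jH(z_j)+L\|z-\bar z\|\Big\},
\]
where the infimum is over all finite convex combinations of points of $M$. By \eqref{eq:J} and the choice of $L$ we have
$H_1\ge H+\varphi_p$. Clearly $H_1$ is convex and $L$-Lipschitz, and $H_1\le H$ on $M$. So $\varphi=H_1-H$ is a penalty
term with $\varphi\ge\varphi_p$.

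The rest is Clarke's exact penalisation argument \cite[Prop.~2.4.3]{Clarke}, as in \cite[Thm.~2]{Dolg}. Let $\I$ be
admissible, with Lipschitz constant $L'$ on the bounded set $M\cup\{\I\le\I_*\}$. A measurable projection
\cite[Cor.~8.2.13]{AF} shows that $\dist(z,M)\le\varphi_p(z)$. Hence $\I\ge\I_*-L'\varphi$ on $X_A$, and every $c>L'$
is an exact penalty parameter.
\end{proof}

All our existence results come from the next lemma, which involves one scenario at a time. For a convex combination
$(\bar x,\bar y)$ of points of $\R^d\times\R^m$, put $\sigma_x^2=J[|x|^2]$ and $\sigma_y^2=J[|y|^2]$.

\begin{lemma}\label{lem:suff}
Let $h\colon A\times B\times\Omega\to\R$ be bounded, measurable in $\omega$, and convex and uniformly Lipschitz in
$(x,y)$. Suppose that, for a.e.\ $\omega$, all convex combinations of points of the graph of $G(\cdot,\omega)$ satisfy
\[
 \delta(\bar x,\bar y,\omega)^p\le C\sigma_x^{2(p-1)}J[h(\cdot,\cdot,\omega)],
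\]
where $\sigma_x^0=1$. Then $G$ admits an exact DC penalty.
\end{lemma}

\begin{proof}
Extend $h$ to all $y\in\R^m$ by the formula $\min_{y'\in B}\{h(x,y',\omega)+L|y-y'|\}$, where $L$ is its Lipschitz
constant. The extension is convex and uniformly Lipschitz. Hence $H(x,y)=|x|^2+\E[h(x,y(\cdot),\cdot)]$ is convex and
Lipschitz on $X_A$. For a convex combination of points of $M$, the number $\sigma_x$ does not depend on $\omega$.
Therefore
\[
 \varphi_p(\bar z)\le C(\sigma_x^2)^{1-1/p}\big(\E J[h]\big)^{1/p}\le C\big(\sigma_x^2+\E J[h]\big)=CJ[H],
\]
and Lemma~\ref{lem:J}(ii) applies.
\end{proof}

\begin{remark}\label{rem:weights}
Let Assumption~\ref{as:2} hold, and let $\theta(y)\ge0$ be a smooth compactly supported function equal to $1$ on $B$.
The function $\theta g_+=\max_i\{0,\theta g_i\}$ is Lipschitz, and it becomes convex after $C(|x|^2+\sqrt{1+|y|^2})$ is
added.

(i) By \eqref{eq:EB}, one may replace $\min\{\delta,2R\}$ in \eqref{eq:fw} by $\theta g_+$. So the negative results
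below persist if exactness is required only for DC objectives.

(ii) It is essential that the penalty term be chosen independently of the objective. Suppose that $\I$ is admissible
and $f(x,\cdot,\omega)$ is Lipschitz on $B$ with constant $w(\omega)\ge1$, where $w\in L^{p'}$. Then
\[
 \varphi=\E[w\,\theta g_+]+\|(|y|-R)_+\|_p
\]
is a DC penalty term that is exact for this particular $\I$. Indeed, projecting $y(\omega)$ first onto $B$ and then onto
$G(x,\omega)$, and using \eqref{eq:EB}, one obtains $\I\ge\I_*-C\varphi$. This weighted term repairs the failure of
exactness in Example~\ref{ex:L1}.
\end{remark}

\section{Convexity of the Second Stage Problem}\label{sec:small}

Our first theorem needs no smoothness. It rules out even a first order DC approximation at a single point.

\begin{theorem}\label{thm:nonconvex}
Let $p>1$ and $(x,y_0)\in M$, and suppose that $G(x,\omega)$ is nonconvex with positive probability. Then no universally
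exact penalty term has an expansion
\begin{equation}\label{eq:expansion}
 \varphi(x,y)=H_1(y)-H(y)+o(\|y-y_0\|_p)
\end{equation}
with $H_1$ convex and $H$ continuous and convex. In particular, $G$ does not admit an exact DC penalty.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:expansion} holds, and let $H$ be $L$-Lipschitz near $y_0$. The map $G(x,\cdot)$ has a pointwise
dense sequence of measurable selections \cite[Thm.~8.1.4]{AF}, and a closed midpoint convex set is convex. Hence there
are measurable selections $u,v$ and a number $\varepsilon>0$ such that
$\delta(x,(u+v)/2,\cdot)\ge\varepsilon$ on a set of positive probability. Take a subset $E$ of this set with small
probability $\eta>0$, and split it into sets $E_1,\dots,E_N$ of probability $\eta/N$.

For $\sigma\in\{-1,1\}^N$ let $y_\sigma$ equal $y_0$ outside $E$. On $E_j$ let it equal $u$ if $\sigma_j=1$ and $v$ if
$\sigma_j=-1$. Then $(x,y_\sigma)\in M$. Put $e_j=1_{E_j}(u-v)/2$, and let $\sigma^j$ be $\sigma$ with the $j$th sign
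reversed. The midpoint of $y_\sigma$ and $y_{\sigma^j}$ is $y_\sigma-\sigma_je_j$. All these points lie within
$2R\eta^{1/p}$ of $y_0$. By Lemma~\ref{lem:J}(i) and the convexity of $H_1$,
\[
 \frac{\varepsilon}{C}\Big(\frac\eta N\Big)^{1/p}\le\varphi(x,y_\sigma-\sigma_je_j)
 \le\frac{H(y_\sigma)+H(y_{\sigma^j})}2-H(y_\sigma-\sigma_je_j)+o(\eta^{1/p}).
\]
On the other hand, for $\zeta\in\partial H(y_\sigma)$,
\[
 \sum_j\big(H(y_\sigma)-H(y_\sigma-\sigma_je_j)\big)\le\Big\langle\zeta,\sum_j\sigma_je_j\Big\rangle\le LR\eta^{1/p}.
\]
Sum the first estimate over $j$, average it over $\sigma$, and use the second. Dividing by $\eta^{1/p}$ and letting
$\eta\to0$ with $N$ fixed, we get $\varepsilon N^{1-1/p}\le CLR$. This is false for large $N$.
\end{proof}

In the language of \cite{Dolg}, such a penalty term cannot be codifferentiable at $(x,y_0)$ with a remainder that is
uniform over directions.

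The converse rests on the following estimate. Its point is the absence of a term $\sigma_y^2$.

\begin{lemma}\label{lem:mixed}
Let Assumption~\ref{as:2} hold, and let $\omega$ be such that $G(x,\omega)$ is convex for all $x\in A$. Then all convex
combinations of points of the graph of $G(\cdot,\omega)$ satisfy
\[
 \delta(\bar x,\bar y,\omega)\le C\sigma_x(\sigma_x+\sigma_y).
\]
\end{lemma}

\begin{proof}
We omit $\omega$. By \eqref{eq:EB} there is $\hat y$ with $g(\bar x,\hat y)\le-a$. Hence, for some $r>0$ that depends
only on the constants in the assumptions, $G(x)$ contains the ball of radius $r$ about $\hat y$ for every $x$ in
$U=\{x\in A\mid|x-\bar x|\le r\}$. On $U\times B$ define
\[
 \gamma(x,y)=\inf\{\tau>0\mid\hat y+(y-\hat y)/\tau\in G(x)\},\qquad \chi=(\gamma-1)_+ .
\]
These functions are continuous, convex in $y$, and at most $2R/r$. Moreover, $\chi=0$ on the graph of $G$, and
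$\delta\le2R\chi$.

Let $(x_0,y_0)$ be an interior point of $U\times B$ with $\tau_0=\gamma(x_0,y_0)\ge1$. The point
$v=\hat y+(y_0-\hat y)/\tau_0$ lies on the boundary of $G(x_0)$, so $g(x_0,v)=0$. If $g_i(x_0,v)=0$, then
$\nabla_yg_i(x_0,v)$ is an outer normal to the convex set $G(x_0)$ of length at least $a$. Thus
$\langle\nabla_yg_i(x_0,v),v-\hat y\rangle\ge ar$. By the implicit function theorem, the equation
$g_i(x,\hat y+(y-\hat y)/\tau)=0$ defines a $C^2$ function $\tau=\gamma_i(x,y)$ near $(x_0,y_0)$, whose first and second
derivatives are bounded by $C$. The left-hand side of the equation decreases in $\tau$ near $\tau_0$. Therefore, near
$(x_0,y_0)$, the function $\gamma$ is the maximum of the $\gamma_i$ over the active indices.

So $\chi$ is locally a maximum of finitely many $C^2$ functions with first and second derivatives bounded by $C$. It is
therefore $C$-Lipschitz and semiconvex on $U\times B$. At almost every point its Hessian equals that of one of these
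functions. Since $\chi$ is convex in $y$,
\[
 D^2\chi[(t,s)]\ge-C|t|^2-2C|t||s|\quad\text{a.e.}
\]
It follows that $\chi+C(\lambda|x-\bar x|^2+\lambda^{-1}|y-\bar y|^2)$ is convex on $U\times B$ for every
$\lambda\ge1$. This function is at least $\chi(\bar x,\bar y)-C|(x-\bar x,y-\bar y)|$, so it has a subgradient $\zeta$
at $(\bar x,\bar y)$ with $|\zeta|\le C$. Hence
\[
 \chi(\bar x,\bar y)+\langle\zeta,(x-\bar x,y-\bar y)\rangle\le C\big(\lambda|x-\bar x|^2+\lambda^{-1}|y-\bar y|^2\big)
\]
for $x\in U$ and $y\in G(x)$. After $C$ is increased, this also holds for $x\in A\setminus U$, because the left-hand
side is bounded and $|x-\bar x|>r$.

Averaging over the convex combination gives $\chi(\bar x,\bar y)\le C(\lambda\sigma_x^2+\lambda^{-1}\sigma_y^2)$. Take
$\lambda=1+\sigma_y/\sigma_x$, or let $\lambda\to\infty$ if $\sigma_x=0$.
\end{proof}

\begin{theorem}\label{thm:small}
Let Assumption~\ref{as:2} hold. If $p=1$, then $G$ admits an exact DC penalty. If $1<p\le2$, then $G$ admits an exact DC
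penalty if and only if, for a.e.\ $\omega$, the set $G(x,\omega)$ is convex for all $x\in A$.
\end{theorem}

\begin{proof}
The function $g+C(|x|^2+|y|^2)$ is convex on $A\times B$. Together with \eqref{eq:EB} this gives
\begin{equation}\label{eq:quad}
 \delta(\bar x,\bar y,\omega)\le C(\sigma_x^2+\sigma_y^2).
\end{equation}
So for $p=1$ Lemma~\ref{lem:suff} applies with $h=|x|^2+|y|^2$. If $1<p\le2$ and the sets are convex, the same $h$
works, since by Lemma~\ref{lem:mixed}
\[
 \delta^p\le C\sigma_x^p(\sigma_x+\sigma_y)^p\le C\sigma_x^{2(p-1)}(\sigma_x+\sigma_y)^2 .
\]
Conversely, let $p>1$ and let $G$ admit an exact DC penalty. By Theorem~\ref{thm:nonconvex}, almost surely $G(x,\omega)$
is convex for all $x$ in a countable dense subset of $A$. Hausdorff continuity extends this to all $x\in A$.
\end{proof}

Smoothness in $x$ cannot be replaced by the DC property, even for box constraints.

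\begin{example}
Let $p>1$, $A=[-1,2]$, $\Omega=[0,1]$ with the Lebesgue measure, and $G(x,\omega)=[-1,|x-\omega|]$. Suppose that
\eqref{eq:J} holds for a continuous convex $H$. Put $y_N(\omega)=\dist(\omega,N^{-1}\mathbb Z)$. The points $(j/N,y_N)$,
$0\le j\le N$, belong to $M$, and at the midpoint of two consecutive ones $\varphi_p\ge(4N)^{-1-1/p}$.

Since $y_N\to0$ and $[0,1]\times\{0\}$ is compact, $H(\cdot,y_N)$ is $L$-Lipschitz on $[0,1]$ for some $L$ and all large
$N$. The $N$ Jensen gaps of this convex function therefore add up to at most $L/(2N)$. So
$N(4N)^{-1-1/p}\le L/(2N)$, which is false for large $N$. Thus $G$ does not admit an exact DC penalty.
\end{example}

\section{Convex Second Stage Problems in the Case $p>2$}\label{sec:large}

\subsection{A Second Order Necessary Condition}

We shall test \eqref{eq:J} on short chords of $M$ along which $x$ moves at unit speed, while a small random fraction of
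the scenarios moves very fast. The following definition describes the speeds that we may use.

\begin{definition}
A compactly supported probability measure $\mu$ on $\R^k\times\R^k$ is a \emph{test law} if, for $(u,s)$ with law $\mu$:
\begin{enumerate}
\item $u$ has a density;
\item conditionally on $u$, the mean of $s$ is $0$ and the mean of $|s|^2$ is at most $1$;
\item there is a Borel vector field $b$ with $|b|\le1$ such that
\[
 \int D^2h(u)[s]\,d\mu=\int\langle b(u),\nabla h(u)\rangle\,d\mu\qquad\forall h\in C^\infty(\R^k).
\]
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:test}
Let $G$ admit an exact DC penalty, and let $U\subset A$ be an open ball. Let
$\psi,n\colon U\times\R^k\times\Omega\to\R^m$ be bounded measurable maps, where $\psi$ is $C^2$ in $(x,u)$ with uniformly
bounded first and second derivatives. Suppose that at every $(x,u,\omega)$
\[
 \psi\in G(x,\omega),\qquad\langle n,y-\psi\rangle\le0\quad\forall y\in G(x,\omega).
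\]
Then there are a ball $U'\subset U$ and a constant $C$ such that
\begin{equation}\label{eq:test}
 \int_{U'}\Big(\E\int\big\langle n(x,u,\cdot),D^2\psi(x,u,\cdot)[(t,s)]\big\rangle_+^p\,d\mu(u,s)\Big)^{1/p}dx\le C
\end{equation}
for all unit vectors $t\in\R^d$ and all test laws $\mu$.
\end{lemma}

\begin{proof}
We may assume that $|n|\le1$. Let $x_0$ be the centre of $U$, and let $H$ be given by Lemma~\ref{lem:J}(i). It is
$L$-Lipschitz on an open ball $\mathcal B\subset X_A$ about $(x_0,\psi(x_0,0,\cdot))$. Choose an open ball $U''\subset U$
about $x_0$ and $\eta>0$ with the following property: $(x,y)\in\mathcal B$ whenever $x\in U''$, $|y|\le R$ a.s., and
$y=\psi(x,0,\cdot)$ outside a set of probability at most $\eta$. Fix a smooth probability density $\rho$ with compact
support in $U''$, and a ball $U'$ on which $\rho$ is bounded away from zero.

The space $\Omega$ is a finite union of sets of probability at most $\eta$. It is therefore enough to prove
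\eqref{eq:test} with the expectation restricted to one such set $E$. Below, $C$ does not depend on $N$, $t$ or $\mu$.

Split $E$ into sets $E_1,\dots,E_N$ of equal probability, and put $E_0=\Omega\setminus E$ and $u_0=s_0=0$. For
$\bu=(x,u_1,\dots,u_N)\in U''\times(\R^k)^N$ define
\[
 \Psi(\bu)=\Big(x,\sum_{j=0}^N1_{E_j}\psi(x,u_j,\cdot)\Big)\in M\cap\mathcal B,\qquad F=H\circ\Psi .
\]
The function $F$ is $CL$-Lipschitz for the norm $|x|+\max_j|u_j|$. It is also semiconvex, because $H$ is convex and
Lipschitz and the second differences of $\Psi$ are bounded by a multiple of the squared step.

Let $F$ have a second order expansion at $\bu$. Let $\zeta\in L^{p'}$ be the $y$-component of a subgradient of $H$ at
$\Psi(\bu)$, so that $\|\zeta\|_{p'}\le L$. For a direction $\bs=(t,s_1,\dots,s_N)$ and $\omega\in E_j$ put
\[
 Q(\omega)=D^2\psi(x,u_j,\omega)[(t,s_j)],\qquad n_{\bu}(\omega)=n(x,u_j,\omega).
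\]
By dominated convergence, the midpoint $z_\tau$ of the points $\Psi(\bu\pm\tau\bs)$ equals
$\Psi(\bu)+\frac{\tau^2}2(0,Q)+o(\tau^2)$. Its first component is exactly $x$. The assumption on $n$ and the subgradient
inequality give
\[
 \varphi_p(z_\tau)\ge\frac{\tau^2}2\|\langle n_{\bu},Q\rangle_+\|_p+o(\tau^2),\qquad
 H(z_\tau)\ge F(\bu)+\frac{\tau^2}2\E\langle\zeta,Q\rangle+o(\tau^2).
\]
Hence \eqref{eq:J} implies
\begin{equation}\label{eq:pointwise}
 \|\langle n_{\bu},Q\rangle_+\|_p\le D^2F(\bu)[\bs]-\E\langle\zeta,Q\rangle .
\end{equation}
Note that $\zeta$ does not depend on $\bs$.

Now let $x$ have density $\rho$ and let the pairs $(u_j,s_j)$, $1\le j\le N$, have law $\mu$, all independently. Denote
the corresponding expectation by $\mathbf E$. Since $\bu$ has a density, \eqref{eq:pointwise} holds almost surely. Given
$\bu$, the conditional mean of $|Q(\omega)|$ is at most $C$ for each $\omega$. So the conditional mean of the last term
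in \eqref{eq:pointwise} is at most $CL$ in absolute value.

If $F$ is smooth, the mixed terms of $D^2F(\bu)[\bs]$ have mean zero, and
\[
 \mathbf E\,D^2F(\bu)[\bs]=\mathbf E\,\partial_t^2F(\bu)+\mathbf E\sum_{j=1}^N\langle b(u_j),\nabla_{u_j}F(\bu)\rangle
 \le CL .
\]
Here the first term is estimated by one integration by parts against $\rho$. The sum is the derivative of $F$ along
$(0,b(u_1),\dots,b(u_N))$, a vector of norm at most $1$. In general, apply this bound to mollifications of $F$. Their
Hessians are bounded from below and converge a.e., and $\bs$ is bounded. By Fatou's lemma the bound holds for $F$ itself.
We conclude that
\begin{equation}\label{eq:finiteN}
 \mathbf E\,\|\langle n_{\bu},Q\rangle_+\|_p\le CL .
\end{equation}

Given $x$, the integral $\int_E\langle n_{\bu},Q\rangle_+^p\,dP$ is a sum of $N$ independent terms. For fixed $\mu$ each
of them is $O(1/N)$, so the variance of the sum is $O(1/N)$. Its mean is
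$\int_E\int\langle n,D^2\psi[(t,s)]\rangle_+^p\,d\mu\,dP$, which does not depend on $N$. Letting $N\to\infty$ in
\eqref{eq:finiteN} completes the proof.
\end{proof}

\subsection{Linear Constraints}

\begin{theorem}\label{thm:linear}
Let $p>2$, and let Assumption~\ref{as:2} hold with
\[
 g_i(x,y,\omega)=\langle w_i(x,\omega),y\rangle-\beta_i(x,\omega),\qquad|w_i|=1 .
\]
Suppose that no constraint is redundant: for all $x\in A$, $\omega$ and $i$ there is $y$ with $g_i=0$ and $g_j<0$ for all
$j\ne i$. Then $G$ admits an exact DC penalty if and only if, for a.e.\ $\omega$, all the vectors $w_i(x,\omega)$ are
independent of $x\in A$.
\end{theorem}

\begin{proof}
If the $w_i$ do not depend on $x$, then $g+C|x|^2$ is convex on $A\times B$. Hence
$\delta(\bar x,\bar y,\omega)\le C\sigma_x^2$, and Lemma~\ref{lem:suff} applies with $h=|x|^2$.

Suppose now that some $w_i(\cdot,\omega)$ is nonconstant on $A$ with positive probability. Let
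$\Pi(x,y,\omega)=y-g_i(x,y,\omega)w_i(x,\omega)$ be the projection onto the hyperplane $\{g_i=0\}$. By a countability
argument there are $x_0\in\inter A$, a coordinate vector $t$, a point $y_0\in\R^m$, a number $\eta>0$ and a set
$\Omega_0$ of positive probability such that, for $\omega\in\Omega_0$, the vector
$e(\omega)=\partial_tw_i(x_0,\omega)$ satisfies $|e(\omega)|\ge\eta$, and
\[
 g_j\big(x_0,\Pi(x_0,y_0,\omega),\omega\big)\le-\eta\quad\forall j\ne i .
\]
Take $k=1$. On $\Omega_0$ put
\[
 \psi(x,u,\omega)=\Pi\big(x,y_0+\varepsilon e(\omega)\sin u,\omega\big),\qquad n=w_i(x,\omega).
\]
Outside $\Omega_0$ put $n=0$ and $\psi=\hat y(\omega)$, where $\hat y$ is measurable and
$g(x_0,\hat y(\omega),\omega)\le-a$. If $\varepsilon>0$ and the ball $U$ about $x_0$ are small, these maps satisfy the
conditions imposed on them in Lemma~\ref{lem:test}, and $\langle\partial_tw_i,e\rangle\ge\eta^2/2$ on
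$U\times\Omega_0$.

Differentiate the identity $\langle w_i,\psi\rangle=\beta_i$ twice along $(t,s)$. Since $\partial_tw_i\perp w_i$, we get
\begin{equation}\label{eq:tilt}
 \langle n,D^2\psi[(t,s)]\rangle=-2\varepsilon s\cos u\,\langle\partial_tw_i,e\rangle+O(1)\quad\text{on }\Omega_0,
\end{equation}
where $O(1)$ is bounded uniformly in all variables.

Let $T\ge1$, and let $u$ be uniform on $[-1,1]$. Given $u$, let $s$ take each of the values $\pm T$ with probability
$(1-u^2)/(4T^2)$, and let $s=0$ otherwise. Integration by parts shows that this is a test law, with $b(u)=u$ on $[-1,1]$.
The event $s=-T$ has probability $1/(6T^2)$. By \eqref{eq:tilt}, for large $T$ the left-hand side of \eqref{eq:test} is
at least a positive multiple of $T^{1-2/p}$. As $p>2$, Lemma~\ref{lem:test} shows that $G$ does not admit an exact DC
penalty.
\end{proof}

\subsection{Affine Images of a Convex Body}

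Let $m\ge2$, and let $K\subset\R^m$ be a compact convex set with $C^2$ boundary and $0\in\inter K$. Let $\gamma$ be its
gauge, and let $S=\{1/2<\gamma<2\}$. For $u\ne0$ put
\[
 \varkappa(u,s)=D^2(\gamma^2/2)(u)[s]=\langle\nabla\gamma(u),s\rangle^2+\gamma(u)D^2\gamma(u)[s].
\]
This function is homogeneous of degree zero in $u$. For a unit vector $s$ tangent to $\partial K$ at $u$, it is
comparable with the normal curvature in the direction $s$.

By an \emph{affine family of} $K$ we mean a map
\[
 G(x,\omega)=\{y\mid W(x,\omega)y-\beta(x,\omega)\in K\},
\]
where the $m\times m$ matrix $W$ and the vector $\beta$ are measurable in $\omega$ and $C^2$ in $x$. We require that
$W$, $W^{-1}$, $\beta$ and the first two derivatives of $W$ and $\beta$ be bounded on $A\times\Omega$. Such a map
satisfies Assumption~\ref{as:1} for some $R$. An example is the \emph{rotation family} $G(x)=e^xK$, where $x$ ranges over
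the unit ball of the Euclidean space of skew-symmetric matrices.

\begin{theorem}\label{thm:body}
For $p>2$ the following statements are equivalent.
\begin{enumerate}
\item[\textup{(a)}] Every affine family of $K$, for every $d$ and $A$, admits an exact DC penalty.
\item[\textup{(b)}] The rotation family of $K$ admits an exact DC penalty.
\item[\textup{(c)}] There is a convex function $h\colon\R^m\to\R$ such that
\begin{equation}\label{eq:curv}
 \varkappa(u,s)^{p-2}\,D^2h(u)[s]\ge1\quad\text{for a.e. }u\in S\text{ and all unit vectors }s .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b).

\textbf{(c) implies (a).} Fix $\omega$, and consider $u=Wy-\beta$ as a function on $A\times B$. It is a bounded $C^2$
submersion, so preimages of null sets are null. Replace $h$ by a finite sum of the functions $4^jh(2^{-j}\,\cdot)$,
$j\ge0$. We may then assume that the inequality in \eqref{eq:curv} holds at almost every point of the range of $u$ at
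which $\gamma>1$. Put
\[
 \chi=\tfrac12\big(\gamma(u)^2-1\big)_+,\qquad h_1=h(u)+C_1(|x|^2+|y|^2).
\]
Both functions are semiconvex. Also $\chi=0$ on the graph of $G(\cdot,\omega)$, and $\delta\le C\chi$.

Let $u'$ and $u''$ be the first two derivatives of $u$ along a direction $(t,s)$. Then
$|u''|\le C|t|(|t|+|s|)$ and $|s|\le C(|t|+|u'|)$. For large $C_1$ we thus have
\[
 D^2h_1[(t,s)]\ge D^2h(u)[u']+|t|^2\quad\text{a.e.}
\]
In particular, $h_1$ is convex. Where $\gamma(u)<1$, the Hessian of $\chi$ vanishes. Where $\gamma(u)>1$,
\[
 -D^2\chi[(t,s)]\le C|t|^2+\big(C|t||u'|-\varkappa(u,u')\big).
\]
Suppose that the expression in brackets is positive, and put $\varkappa_0=\varkappa(u,u'/|u'|)$. Then
$|u'|<C|t|/\varkappa_0$, so almost everywhere this expression is at most
\[
 (C|t|)^{2-2/p}\big(\varkappa_0^{2-p}|u'|^2\big)^{1/p}\le(C|t|)^{2/p'}\big(D^2h(u)[u']\big)^{1/p}.
\]
Consequently, almost everywhere and for every $\lambda>0$,
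\[
 -D^2\chi[(t,s)]\le C|t|^{2/p'}\big(D^2h_1[(t,s)]\big)^{1/p}\le C\big(\lambda|t|^2+\lambda^{1-p}D^2h_1[(t,s)]\big).
\]
So $\chi+C(\lambda|x|^2+\lambda^{1-p}h_1)$ is convex on $A\times B$. For a convex combination of points of the graph this
gives
\[
 \delta(\bar x,\bar y,\omega)\le C\inf_{\lambda>0}\big(\lambda\sigma_x^2+\lambda^{1-p}J[h_1]\big)
 \le C\sigma_x^{2/p'}J[h_1]^{1/p}.
\]
It remains to apply Lemma~\ref{lem:suff} to $h_1$.

\textbf{(b) implies (c).} We first choose the data for Lemma~\ref{lem:test}, and then construct $h$ by duality.

Multiplying $u/\gamma(u)$ by a cut-off function, we obtain a $C^2$ map $\pi\colon\R^m\to K$ with bounded first and second
derivatives that equals $u/\gamma(u)$ for $\gamma(u)>1/5$. Take $k=m$ and $\psi(x,u)=e^x\pi(u)$. Put
$n=e^x\nabla\gamma(u)$ on $S'=\{1/4\le\gamma\le3\}$, and $n=0$ elsewhere. For $u\in S'$, direct differentiation gives
\[
 D\pi(u)s=\frac s{\gamma}-\frac{\langle\nabla\gamma,s\rangle u}{\gamma^2}\perp\nabla\gamma,\qquad
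 \langle\nabla\gamma,D^2\pi(u)[s]\rangle=-\frac{D^2\gamma(u)[s]}{\gamma}\ge-16\varkappa(u,s).
\]
Hence, for unit $t$,
\[
 \langle n,D^2\psi[(t,s)]\rangle\ge2\big\langle\nabla\gamma,e^{-x}(\partial_te^x)D\pi(u)s\big\rangle-16\varkappa(u,s)-C .
\]
If $|s|=1$ and $\varkappa(u,s)$ is small, then $|D\pi(u)s|\ge1/4$. Let $t_1,\dots,t_d$ be a basis of the skew-symmetric
matrices that is orthonormal for the Frobenius product. For orthogonal vectors $v_1,v_2$ one has
$\sum_l\langle v_1,t_lv_2\rangle^2=|v_1|^2|v_2|^2/2$. Moreover, $e^{-x}\partial_te^x\to t$ as $x\to0$. So there are a
ball $U$ about $0$ and constants $\varepsilon_0>0$, $T_0\ge1$ such that
\begin{equation}\label{eq:gain}
 \max_{l,\pm}\big\langle n,D^2\psi(x,u)[(t_l,\pm Ts)]\big\rangle\ge\varepsilon_0T
\end{equation}
whenever $x\in U$, $u\in S'$, $|s|=1$, $T\ge T_0$ and $T\varkappa(u,s)\le\varepsilon_0$.

Let $\theta\colon\R^m\to[0,1]$ be continuous, equal to $1$ on $S$ and to $0$ outside $S'$. On
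$\R^m\times\mathbb S^{m-1}$ define the nondecreasing sequence of continuous functions
\[
 T_j(u,s)=\frac{\varepsilon_0\theta(u)}{\varkappa(u,s)+1/j},
\]
with $T_j(0,s)=0$. Let $B'$ be a closed ball about the origin, of radius $r$, that contains $S'$ in its interior. We claim
that, for some $\Lambda$ and all $j$, there is $h_j\in C^\infty(\R^m)$ with
\begin{equation}\label{eq:claim}
 |\nabla h_j|\le\Lambda\ \text{ on }B',\qquad D^2h_j(u)[s]>T_j(u,s)^{p-2}\ \text{ on }B'\times\mathbb S^{m-1}.
\end{equation}

Suppose that no such function exists for a given pair $\Lambda>0$, $j$. In $C(B'\times\mathbb S^{m-1})$, separate the open
convex set of functions greater than $T_j^{p-2}$ from the convex set of functions $D^2h(u)[s]$ with $h$ smooth and
$|\nabla h|\le\Lambda$ on $B'$. This gives a nonzero measure $\nu\ge0$ such that
\[
 \Lambda\|\nu\|_*\le\int T_j^{p-2}\,d\nu,\qquad
 \|\nu\|_*:=\sup\Big\{\int D^2h(u)[s]\,d\nu\Bigm||\nabla h|\le1\text{ on }B'\Big\}.
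\]
The choice $h=|u|^2/(2r)$ shows that the mass of $\nu$ is at most $r\|\nu\|_*$. We may thus normalise $\|\nu\|_*=1$. By
the Hahn--Banach and Riesz theorems there is an $\R^m$-valued measure $\xi$ on $B'$, of total variation at most $1$, such
that
\[
 \int D^2h(u)[s]\,d\nu=\int\langle\nabla h,d\xi\rangle\qquad\forall h\in C^\infty(\R^m).
\]
Convolve $\nu$ and $\xi$ in the variable $u$ with the same mollifier, and keep the notation. The identity and the bounds
on the masses are preserved. The measure $\xi$ and the $u$-marginal $\nu_1$ of $\nu$ become absolutely continuous. If the
mollifier is narrow enough, then $\int T_j^{p-2}d\nu\ge\Lambda/2$.

Put $\tau=\max\{T_j,1\}$. Take the average of the images of $\tau^{-2}\nu$ under the two maps
$(u,s)\mapsto(u,\pm\tau(u,s)s)$. Its $u$-marginal is at most $\nu_1$. Add a measure carried by $\{s=0\}$ so that the
marginal becomes $\nu_1+|\xi|$, and divide by the total mass, which is at most $r+1$. The resulting measure $\mu$ is a
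test law: it is symmetric in $s$, the conditional mean of $|s|^2$ is $d\nu_1/d(\nu_1+|\xi|)$, and one can take
$b=d\xi/d(\nu_1+|\xi|)$. By \eqref{eq:gain}, for every $x\in U$,
\begin{align*}
 \sum_l\int\langle n,D^2\psi[(t_l,s)]\rangle_+^p\,d\mu
 &\ge\frac{\varepsilon_0^p}{2(r+1)}\int_{\{T_j\ge T_0\}}T_j^{p-2}\,d\nu\\
 &\ge\frac{\varepsilon_0^p}{2(r+1)}\Big(\frac\Lambda2-rT_0^{p-2}\Big).
\end{align*}
Lemma~\ref{lem:test} now bounds $\Lambda$ by a constant independent of $j$. This proves \eqref{eq:claim} for any larger
$\Lambda$.

A subsequence of $h_j-h_j(0)$ converges uniformly on $B'$ to a Lipschitz convex function $h$, which extends to a convex
function on $\R^m$. Since $T_j$ is nondecreasing in $j$, we have $\partial_s^2h\ge T_j(\cdot,s)^{p-2}$ on $S$ in the sense
of distributions, for each $j$ and each unit $s$. Pass to absolutely continuous parts, first for a countable dense set of
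$s$ and then for all $s$ by continuity. Letting $j\to\infty$, we find that $\varepsilon_0^{2-p}h$ satisfies
\eqref{eq:curv}.
\end{proof}

If $\partial K$ has positive curvature everywhere, then (c) holds for all $p$ with $h=C|u|^2$. At flat points the
condition becomes a restriction on $p$.

\begin{corollary}\label{cor:examples}
Let $p>2$.

\textup{(i)} If $K$ is the unit ball of the $\ell^q$ norm on $\R^m$, where $m\ge2$ and $2\le q<\infty$, then the statements
of Theorem~\ref{thm:body} hold if and only if
\[
 (p-2)(q-2)<1 .
\]

\textup{(ii)} If $m=2$, they hold if and only if $\kappa^{2-p}$ is integrable over $\partial K$ with respect to arc length,
where $\kappa$ is the curvature of $\partial K$.
\end{corollary}

\begin{proof}
We write $\asymp$ for equality up to positive constant factors on $S$.

(i) Put $\alpha=(p-2)(q-2)$. We have
\[
 \varkappa(u,s)\asymp D^2(\gamma^q)(u)[s]\asymp\sum_i|u_i|^{q-2}s_i^2 .
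\]
If \eqref{eq:curv} holds, then $|u_1|^{-\alpha}\le C\partial_1^2h$ a.e.\ on $S$. The right-hand side is integrable and the
open set $S$ meets $\{u_1=0\}$, so $\alpha<1$. Conversely, let $\alpha<1$. Then $h=\sum_i|u_i|^{2-\alpha}$ is convex. For
a unit $s$ choose $i$ with $s_i^2\ge1/m$. Then $\varkappa(u,s)\ge|u_i|^{q-2}/C$ and $D^2h(u)[s]\ge|u_i|^{-\alpha}/C$. So a
multiple of $h$ satisfies \eqref{eq:curv}.

(ii) Write $u=|u|e_\vartheta$ with $e_\vartheta=(\cos\vartheta,\sin\vartheta)$, and let $\kappa(\vartheta)$ be the curvature
at $u/\gamma(u)$. By homogeneity of $\gamma$,
\[
 \varkappa(u,s)\asymp\langle\nabla\gamma,s\rangle^2+\kappa(\vartheta)\langle e_\vartheta^\perp,s\rangle^2,\qquad
 \langle\nabla\gamma,s\rangle^2+\langle e_\vartheta^\perp,s\rangle^2\asymp|s|^2 .
\]
Taking $s\perp\nabla\gamma$ in \eqref{eq:curv} gives $\kappa^{2-p}\le C\operatorname{tr}D^2h$ a.e., so $\kappa^{2-p}$ is
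integrable. Conversely, if it is integrable, then
\[
 h_0(u)=\int_0^{2\pi}|\langle u,e_\vartheta^\perp\rangle|\,\kappa(\vartheta)^{2-p}\,d\vartheta
\]
is finite and convex. The distribution $|\sin|''+|\sin|$ consists of masses $2$ at $0$ and $\pi$. Hence
$D^2h_0(u)[s]\ge2|u|^{-1}\kappa(\vartheta)^{2-p}\langle e_\vartheta^\perp,s\rangle^2$ a.e. For a unit $s$, one of
$|\langle\nabla\gamma,s\rangle|$ and $|\langle e_\vartheta^\perp,s\rangle|$ is at least $1/C$. In either case a fixed
large multiple of $h_0+|u|^2$ satisfies \eqref{eq:curv}.
\end{proof}

For instance, a rotating copy of the planar set $\{y_1^4+y_2^4\le1\}$ admits an exact DC penalty for $2<p<5/2$, but not
for $p\ge5/2$.

\section{Problems with Finitely Many Scenarios}\label{sec:finite}

Let $\Omega$ now consist of $N$ equally likely scenarios, and let $G$ be independent of $\omega$. Under
Assumption~\ref{as:2} exact DC penalties then exist, and the obstructions found above appear as growth of constants.
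Let $L_N$ be the infimum of the Lipschitz constants of convex functions $H$ such that $\varphi+H$ is convex for some
penalty term $\varphi\ge\varphi_p$. By the proof of Lemma~\ref{lem:J}, these are exactly the Lipschitz convex functions
that satisfy \eqref{eq:J}.

\begin{corollary}
Let Assumption~\ref{as:2} hold, and let $N\to\infty$.

\textup{(i)} If some set $G(x)$ is nonconvex, then $L_N$ has exact order $N^{1-1/p}$.

\textup{(ii)} If all the sets $G(x)$ are convex, then $L_N=O(N^{(1/2-1/p)_+})$. If $p>2$, the constraints are as in
Theorem~\ref{thm:linear}, and some $w_i$ is nonconstant on $A$, then $L_N$ has exact order $N^{1/2-1/p}$.
\end{corollary}

\begin{proof}
Let $H$ be the function constructed in Lemma~\ref{lem:suff} from $h=|x|^2+|y|^2$. Its Lipschitz constant is bounded
independently of $N$. By \eqref{eq:quad} we have $\varphi_1(\bar z)\le CJ[H]$. In the convex case Lemma~\ref{lem:mixed}
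gives $\varphi_2(\bar z)\le CJ[H]$. The upper bounds follow from $\varphi_p\le N^{1-1/p}\varphi_1$ and
$\varphi_p\le N^{(1/2-1/p)_+}\varphi_2$.

For the lower bounds, let an $L$-Lipschitz convex $H$ satisfy \eqref{eq:J}. No localisation is needed now, so we can take
$E=\Omega$ and let the sets $E_j$ be the single scenarios. The computation in Theorem~\ref{thm:nonconvex} gives
$\varepsilon N^{1-1/p}\le LR$, which proves (i). For (ii), use \eqref{eq:finiteN} with the maps and the test law from the
proof of Theorem~\ref{thm:linear}, where $T=\sqrt N$. With probability at least $1-e^{-1/6}$, some $s_j$ equals $-T$. On
this event \eqref{eq:tilt} gives $\|\langle n_{\bu},Q\rangle_+\|_p\ge N^{1/2-1/p}/C$ for large $N$. Hence
$L\ge N^{1/2-1/p}/C$.
\end{proof}

\section{Conclusions}

Whether the constraints of a two-stage problem can be replaced by an exact DC penalty term, chosen independently of the
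objective, depends on the space of second stage decisions. For smooth regular constraints the answer is complete when
$p\le2$: there is no restriction for $p=1$, and convexity of the second stage sets is necessary and sufficient for
$1<p\le2$.

For $p>2$ we obtained criteria for linear constraints and for affine images of a smooth convex body. For general smooth
convex second stage constraints in this range, Lemma~\ref{lem:suff} gives a sufficient condition and
Lemma~\ref{lem:test} a necessary one. We do not know a criterion that covers all such constraints.

In all our existence results the subtracted convex function is an expectation, so it can be linearised scenario by
scenario. When no universally exact DC term exists, one can still use the weighted term of Remark~\ref{rem:weights},
at the price of knowing a random Lipschitz modulus of the objective.

\end{document}
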